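# Exact Dominance of Bayesian Predictive Densities When the Predictive Metric Is Sub-Riemannian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under Kullback–Leibler loss when the data and the target follow different invariant models with a common parameter in a connected Lie group. The target may depend on only a part of the parameter. Its Fisher information is then singular, and the predictive metric becomes sub-Riemannian. Suppose that the horizontal space of this metric generates the Lie algebra. We prove that, at every sufficiently large sample size $N$, the best equivariant predictive density is admissible if and only if the group has at most quadratic volume growth. For every other group we construct priors that lower the exact risk at all parameter values, by an amount of order $N^{-2}$. A gain of this order is impossible if the horizontal space generates a closed subgroup of at most quadratic growth. Nuisance parameters that cannot be orthogonalized can therefore produce a Stein phenomenon for a two-dimensional, and even compact, parameter of interest. In the Gaussian mediation model this happens for every $N\ge4$.

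## 1 Introduction

Let $x^N=(x(1),\dots,x(N))$ be a random sample from $p(x\mid\theta)$, and let $y$ be an independent future variable with density $\tilde p(y\mid\theta)$. The two models share the $d$-dimensional parameter $\theta$. The risk of a predictive density $q(y\mid x^N)$ is
$$
R_N(\theta,q)=\mathrm E_\theta\log\frac{\tilde p(y\mid\theta)}{q(y\mid x^N)} .
$$
We write $\tilde p_\pi$ for the Bayesian predictive density under a prior $\pi$.

Let $g$ and $\tilde g$ be the Fisher information matrices of the two models. Extending Komaki (2006), Komaki (2015) introduced the predictive metric $g\tilde g^{-1}g$ and showed that
$$
N^2\{R_N(\theta,\tilde p_\pi)-R_N(\theta,\tilde p_{\pi_{\rm P}})\}
=2\,\frac{\mathring\Delta(\pi/\pi_{\rm P})^{1/2}}{(\pi/\pi_{\rm P})^{1/2}}+o(1),
\tag{1}
$$
where $\pi_{\rm P}$ and $\mathring\Delta$ are the volume element and the Laplacian of that metric.

Two questions remain. First, (1) is a limit at a fixed $\theta$. It does not provide any sample size at which one prior is better than another for all $\theta$. Second, $\tilde g$ has to be invertible. This fails whenever some of the parameters are irrelevant to the target, for instance when fewer responses are predicted than there are regression coefficients.

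Exact answers to the first question are known for particular families. For normal means, see Komaki (2001), George, Liang and Xu (2006), Brown, George and Xu (2008), and Kobayashi and Komaki (2008). Kato (2009) and Boisbunon and Maruyama (2014) treat an unknown variance. Takanashi and McAlinn (2026) study infinitely divisible location models. Li and Komaki (2026) prove that the Jeffreys predictive density for Gamma scale models is admissible exactly when $d\le2$. These results use identities special to the distributions concerned. Behind them is the link between admissibility and recurrence found by Brown (1971) and Eaton (1992).

The closest work on the second question concerns point estimation. Berger (1976a,b) showed that nuisance location parameters can make the best invariant estimator of one or two coordinates inadmissible for suitable nonnormal errors; see also Brown (1979).

We address both questions for models invariant under a connected Lie group $G$, without assuming any particular form of the densities. The inverse $g^{-1}\tilde g g^{-1}$ of the predictive metric still exists when $\tilde g$ is singular. Its range $V$ is the Fisher-orthogonal complement of the nuisance directions. If these directions cannot be orthogonalized in the sense of Cox and Reid (1987), then $V$ is not closed under Lie brackets. We show that the directions generated by brackets count toward the Stein phenomenon. When they exhaust the Lie algebra, admissibility is decided by the growth of the whole group, however small the rank of $\tilde g$. This mechanism differs from Berger's, since all brackets vanish in a location model.

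Section 2 gives a version of (1) that is uniform in $\theta$ and allows singular $\tilde g$. Section 3 states the results on dominance and admissibility. Section 4 treats a mediation model, the orientation of a rigid body, and location-scale models. The proofs are in the Appendix.

## 2 A uniform expansion of the risk difference

Let the parameter space be a connected Lie group $G$ with identity $e$, Lie algebra $\mathfrak g$, and a left invariant Riemannian distance. The group has *polynomial growth* if balls of radius $r$ have volume $O(r^m)$ as $r\to\infty$ for some $m$. It has *at most quadratic growth* if we can take $m=2$. Put
$$
\|t\|=\begin{cases}\log\{1+\operatorname{dist}(e,t)\}&\text{if $G$ has polynomial growth},\\ \operatorname{dist}(e,t)&\text{otherwise.}\end{cases}
$$
Then $\|s^{-1}t\|$ is a left invariant distance.

The group acts on both sample spaces, and both models are invariant. That is, $p(\theta x\mid\theta s)J(\theta,x)=p(x\mid s)$, where $J>0$ is the Jacobian of $x\mapsto\theta x$, and likewise for $\tilde p$. Unless stated otherwise, we assume the following.

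**(A1)** Both models are differentiable in quadratic mean at $e$, and $g$ is positive definite.

**(A2)** The affinity $\int\{p(x\mid e)p(x\mid t)\}^{1/2}dx$ is less than one for $t\ne e$, and is at most $C\exp(-c\|t\|)$ for some $c,C>0$.

Let $\pi_{\rm R}$ be the right Haar measure. Its predictive density $\tilde p_{\rm R}$ is the best equivariant one. For large $N$ it is well defined and has finite constant risk (Lemma A1). The gain of a predictive density $q$ is
$$
D_N(\theta,q)=R_N(\theta,\tilde p_{\rm R})-R_N(\theta,q).
$$
We write $D_N(\theta,f)$ when $q$ is based on the prior $f\pi_{\rm R}$.

Identify $X\in\mathfrak g$ with the vector field $X\varphi(\theta)=\frac{d}{du}\varphi(\theta\exp uX)|_{u=0}$, and express $g$ and $\tilde g$ at $e$ in a basis $E_1,\dots,E_d$. If $\tilde g$ has rank $k$, there are $X_1,\dots,X_k\in\mathfrak g$ such that
$$
\Gamma:=g^{-1}\tilde g g^{-1}=\sum_{i=1}^kX_i\otimes X_i .
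$$
We call $V=\operatorname{span}(X_1,\dots,X_k)$ the *horizontal space* and
$$
\mathcal L=\sum_{i,j}\Gamma^{ij}E_iE_j=\sum_{i=1}^kX_i^2
$$
the *predictive sub-Laplacian*. Let $L$ be the subgroup generated by $\exp V$. The space $V$ is *bracket generating* if it generates $\mathfrak g$, that is, if $L=G$. This always holds when $\tilde g$ is nonsingular.

Let $\Pi$ and $\tilde\Pi$ be the posteriors under $\pi_{\rm R}$ given $x^N$ and given $(x^N,y)$, respectively. The finite-sample counterpart of $\mathcal L$ is the left invariant operator
$$
\mathcal L_N\varphi(\theta)=N^2\,\mathrm E_\theta\Big[\int\varphi\,d\Pi-\int\varphi\,d\tilde\Pi\Big].
$$
Fix a compact coordinate ball $B$ about $e$, and put
$$
\|\varphi\|_a=\|\varphi\|_{C^3(B)}+\sup_t\,\exp(-a\|t\|)\,|\varphi(t)| .
$$

**Theorem 1.** *For each $a\ge1$ there are $N_a$ and numbers $\epsilon_N\to0$ such that the following hold for $N\ge N_a$.*

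*(i) We have $|\mathcal L_N\varphi(e)-\mathcal L\varphi(e)|\le\epsilon_N\|\varphi\|_a$ whenever $\|\varphi\|_a<\infty$. Both operators annihilate constants and continuous homomorphisms $G\to\mathbb R$.*

*(ii) Let $f$ be smooth and positive, and put $\varphi_\theta(t)=\log f(\theta t)-\log f(\theta)$. If $\|\varphi_\theta\|_a\le a$ and $|\varphi_\theta(t)|\le a(1+\|t\|)$ for all $t$, then*
$$
\Big|N^2D_N(\theta,f)+\mathcal L_N\log f(\theta)+\frac12\sum_i\{X_i\log f(\theta)\}^2\Big|\le\epsilon_N\|\varphi_\theta\|_a^2 .
\tag{2}
$$

In particular, $N^2D_N(\theta,f)\to-2\mathcal Lf^{1/2}/f^{1/2}$. This is the analogue of (1) with $\pi_{\rm R}$ as the reference prior.

The limit alone does not give dominance. A superharmonic prior typically flattens at infinity, and its gain is then quadratic in $\varphi_\theta$. An error linear in $\varphi_\theta$ can outweigh the gain, however large $N$ is. In (2) the linear part is exact and the error is quadratic.

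## 3 Prior construction based on the predictive sub-Laplacian

**Theorem 2.** *Suppose that a continuous homomorphism from $G$ onto a Lie group $Q$ maps $L$ onto $Q$, and that $Q$ does not have at most quadratic growth. Then there are an integer $N_0$, smooth positive functions $f_N$, and a continuous positive function $w$ such that*
$$
D_N(\theta,f_N)\ge\frac{w(\theta)}{N^2}\qquad\text{for all }\theta\in G\text{ and all }N\ge N_0 .
$$

The next theorem goes in the opposite direction. Part (a) is an application of the method of Eaton (1992).

**Theorem 3.** *(a) Let $\pi=f\pi_{\rm R}$, where $|\log f(\theta t)-\log f(\theta)|\le a(1+\|t\|)$ for some $a$ and all $\theta,t$. If $\pi\{\theta:\operatorname{dist}(e,\theta)\le r\}=O(r^2)$, then $\tilde p_\pi$ is admissible for every sufficiently large $N$.*

*(b) Suppose that the closure of $L$ has at most quadratic growth. If predictive densities $q_N$ satisfy $D_N(\theta,q_N)\ge0$ for all $\theta$, then $N^2\int_FD_N(\theta,q_N)\,\pi_{\rm R}(d\theta)\to0$ for every compact set $F$.*

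**Corollary 1.** *Let $V$ be bracket generating. For every sufficiently large $N$, the density $\tilde p_{\rm R}$ is admissible among all predictive densities if and only if $G$ has at most quadratic growth. Otherwise a Bayesian predictive density has strictly smaller risk at every $\theta$.*

*Proof.* Apply Theorem 2 with $Q=G$ and Theorem 3(a) with $f=1$. ∎

The priors in Theorem 2 have the form $f_N=\exp(-\varepsilon\rho_N)$ with a fixed small $\varepsilon$. When $Q$ has polynomial growth, $\rho_N$ is built from a function $U$ on $\mathbb R^n$ $(n\ge3)$ or on the Heisenberg group $\mathbb H$. The latter is $\mathbb R^2\times\mathbb R$ with the product
$$
(z,\zeta)(z',\zeta')=\big(z+z',\ \zeta+\zeta'+\tfrac12 z\wedge z'\big),\qquad z\wedge z'=z_1z_2'-z_2z_1' ,
$$
and we put $|(z,\zeta)|=|z|+|\zeta|^{1/2}$. For a constant $R\ge1$, define
$$
\begin{aligned}
&\text{on }\mathbb R^n:&& r^2=R^2+|z|^2, && U=\log r^2,\\
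&\text{on }\mathbb H:&& r^4=(R^2+|z|^2)^2+16\zeta^2, && U=\log r^2+\frac{R^2+|z|^2}{2r^2}.
\end{aligned}
\tag{3}
$$
The gauge $r$ on $\mathbb H$ appears in Jerison and Lee (1988). Taking $\varepsilon$ small and $R$ large follows Stein (1956) and Brown (1966). The corrections to $U$ used in the proof are of the kind familiar from homogenization on groups (Alexopoulos, 1992).

On $\mathbb H$ itself, no large-sample assumption is needed.

**Theorem 4.** *Let $G=\mathbb H$ and $\theta=(z,\zeta)$. Let $y$ equal $z$ plus an independent error that has a density and a finite mean. In place of (A1) and (A2), assume for the given $N$ that $\Pi$ is proper, that $\tilde p_{\rm R}$ has finite risk, and that $\mathrm E_e\int|t|^{2+\delta}\,\Pi(dt)<\infty$ for some $\delta>0$.*

*Then the covariance matrix $\Sigma$ of $\int z\,d\tilde\Pi-\int z\,d\Pi$ is nonsingular. For all large $R$ and small $\varepsilon>0$, the prior density*
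$$
f(z,\zeta)=\exp\big\{-\varepsilon\,U\big(\Sigma^{-1/2}z,\ (\det\Sigma)^{-1/2}\zeta\big)\big\}
$$
*satisfies $D_N(\theta,f)>0$ for every $\theta$.*

We do not give numerical values of $N_0$, $R$ or $\varepsilon$, and we do not claim that the dominating densities are admissible. If $V$ is not bracket generating, there are intermediate cases covered by neither Theorem 2 nor Theorem 3(b).

## 4 Examples

**Example 1. A mediation model**

Each observation consists of a treatment, a mediator and an outcome:
$$
x_1=\eta_1,\qquad x_2=\alpha x_1+\eta_2,\qquad x_3=\beta x_2+\gamma x_1+\eta_3 ,
$$
where the $\eta_i$ are independent standard normal variables. We predict the results of two future experiments. The first sets $x_1=1$ and records $x_2$. The second sets $(x_1,x_2)=(0,1)$ and records $x_3$. Thus $y\sim\mathrm N_2((\alpha,\beta),I)$, and the direct effect $\gamma$ is a nuisance parameter.

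We have $x=\theta\eta$, where $\theta$ is lower unitriangular with $\theta_{21}=\alpha$, $\theta_{32}=\beta$ and $\theta_{31}=\gamma+\alpha\beta$. These matrices form the group $\mathbb H$, with $z=(\beta,\alpha)$ and $\zeta=\gamma+\alpha\beta/2$. The Haar prior is $d\alpha\,d\beta\,d\gamma$. At the identity, $g=I$ and $\tilde g=\operatorname{diag}(1,1,0)$. Hence
$$
\mathcal L=\partial_\alpha^2+(\partial_\beta-\alpha\,\partial_\gamma)^2 ,
$$
and the bracket of the two horizontal fields is $-\partial_\gamma$.

Under $\theta=e$, a posterior draw of $\alpha$ has the law $\mathrm N(0,2/S)$ with $S\sim\chi^2_N$. The same holds for $\beta$ and $\gamma$ with $S\sim\chi^2_{N-1}$. For $N\ge4$, moments of order $5/2$ are therefore finite, and so is the risk. Theorem 4 applies with $\Sigma=\operatorname{diag}(\sigma_\beta^2,\sigma_\alpha^2)$, where each entry is $\mathrm E[1/\{S(S+1)\}]$ for the corresponding $S$.

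Put
$$
u=R^2+\frac{\alpha^2}{\sigma_\alpha^2}+\frac{\beta^2}{\sigma_\beta^2},\qquad
r^4=u^2+\frac{16(\gamma+\alpha\beta/2)^2}{\sigma_\alpha^2\sigma_\beta^2}.
$$
For every $N\ge4$, and for large $R$ and small $\varepsilon$, the prior $r^{-2\varepsilon}\exp\{-\varepsilon u/(2r^2)\}\,d\alpha\,d\beta\,d\gamma$ strictly dominates the uniform prior.

If $\gamma$ is known, the uniform prior on $(\alpha,\beta)$ is admissible for every $N\ge3$. Indeed, its risk is at most $1/(N-2)$, and the expected squared distance from a posterior draw to the true value is at most $4/(N-2)$, so Lemma A6 applies. The inadmissibility is thus caused by a parameter that does not enter the distribution of $y$.

**Example 2. The orientation of a rigid body**

Let $\theta=(O,\mu)$ be a rigid motion of $\mathbb R^3$. This group has cubic growth. Each observation consists of the points
$$
x_j=\mu+O(m_j+\eta_j),\qquad \eta_j\sim\mathrm N_3(0,\Omega_j^{-1})\ \text{independently},
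$$
where the landmarks $m_j$ are known and not collinear, and the $\Omega_j$ are known. The target follows a regular invariant model that depends only on $O$ and has nonsingular information for $O$. A matrix Fisher distribution is an example.

Write tangent vectors as $(\omega,v)$, where $\omega$ is the angular velocity. Orthogonality to all translations gives
$$
V=\{(\omega,-T\omega):\omega\in\mathbb R^3\},\qquad T\omega=\Big(\sum_j\Omega_j\Big)^{-1}\sum_j\Omega_j(\omega\times m_j).
$$
The algebra generated by $V$ projects onto $\mathfrak{so}(3)$, so it contains either all translations or none. In the second case $L$ is compact and fixes a point $m$. This happens exactly when $T\omega=\omega\times m$ for some $m$, that is, when $T$ is skew-symmetric.

By Theorems 2 and 3(b), domination with a gain of order $N^{-2}$ is possible if and only if $T$ is not skew-symmetric. Isotropic errors give a skew-symmetric $T$. For a contrasting case, take
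$$
m_1=-m_2=(0,0,1),\quad m_3=(1,0,0),\quad \Omega_1=\operatorname{diag}(1,2,1),\quad \Omega_2=\operatorname{diag}(2,1,2),\quad \Omega_3=I .
$$
Then $\omega^\top T\omega=-\omega_1\omega_2/2$, so $\tilde p_{\rm R}$ is inadmissible for large $N$.

For these data the conclusion persists if $y$ has a von Mises–Fisher distribution about the single axis $Om_1$. The space $V$ is then a plane whose projection generates $\mathfrak{so}(3)$. It contains a vector $(\omega,-T\omega)$ with $\omega_1=\omega_2=1$, whose flow has no fixed point. Hence $V$ is bracket generating. Here the parameter of interest ranges over the two-dimensional sphere.

**Example 3. Location-scale models**

Consider two location-scale families satisfying (A1) and (A2), with $\tilde g$ nonsingular. The group has exponential growth, so $\tilde p_{\rm R}$ is inadmissible for large $N$ by Corollary 1.

Komaki (2015) considered the priors $\pi_{c,\kappa}=\pi_{\rm P}/(\cosh\rho+c)$, $0\le c\le1$, where $\rho$ is the hyperbolic distance from $(\mu,\sigma)=(0,\kappa)$, and left their admissibility open. The logarithm of $\pi_{c,\kappa}/\pi_{\rm R}\propto\sigma^{-1}(\cosh\rho+c)^{-1}$ is Lipschitz in the hyperbolic metric. The prior mass of a ball of radius $r$ is proportional to
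$$
\int_0^r\frac{\sinh\rho}{\cosh\rho+c}\,d\rho=O(r).
$$
By Theorem 3(a), each of these priors gives an admissible predictive density for all large $N$.

## Appendix. Proofs of Theorems 1–4

We abbreviate $x^N$ to $x$ and put $q(y)=\tilde p_{\rm R}(y\mid x)$. Let $\bar{\mathrm E}$ denote expectation when $x$ is drawn under $\theta=e$ and $y$ is then drawn from $q$. Define
$$
\nu=\tilde\Pi-\Pi,\qquad W(s)=\exp(\sqrt N\|s\|),\qquad A_b=\int W^bd\Pi,\qquad K_b=\int W^bd|\nu| .
$$
Note that $\nu(G)=0$, $\bar{\mathrm E}[\nu\mid x]=0$ and $A_bA_{b'}\le A_{b+b'}$. Constants $c,C$ do not depend on $\theta$. Except in Lemma A6 and the proof of Theorem 4, they do not depend on $N$.

### Posterior estimates

The first lemma follows the method of Ibragimov and Has'minskii (1981).

**Lemma A1.** *For large $N$, the posterior $\Pi$ is proper and $\tilde p_{\rm R}$ has finite risk. For every $b$, $\limsup_N\mathrm E_eA_b<\infty$.*

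*Proof.* By (A1) and invariance, the Hellinger distance between the parameter values $s$ and $t$ is at most $C\|s^{-1}t\|$ in either model. Let $Z(s)=p(x\mid s)/p(x\mid e)$. Using also (A2), we have
$$
\mathrm E_e\sqrt{Z(s)}\le\exp\{-cN\min(\|s\|^2,\|s\|)\},\qquad
\mathrm E_e\big\{\sqrt{Z(s)}-\sqrt{Z(t)}\big\}^2\le CN\|s^{-1}t\|^2 .
$$
Put $\mu=N^{d/2}\pi_{\rm R}$, $S_j=\{j\le\sqrt N\|s\|<j+1\}$, $I_j=\int_{S_j}Z\,d\mu$ and $I=\sum_{j\ge0}I_j$.

Both Haar measures of $\{\|s\|\le r\}$ are at most $Cr^de^{Cr}$. Hence $\mu(S_j)\le Ce^{Cj}$. Also, for $0<\beta\le1$, the shell $S_j$ splits into at most $Ce^{Cj}\beta^{-d}$ cells of diameter at most $\beta/\sqrt N$. Approximate $\sqrt Z$ on each cell by its value at one point. The triangle inequality in $L^2(\mu)$ gives
$$
\mathrm E_e\sqrt{I_j}\le Ce^{Cj}(\beta^{-d/2}e^{-b_j}+\beta),\qquad b_j=c\min(j^2,j\sqrt N).
$$
With $\beta=e^{-b_j/(d+1)}$, this is at most $C\exp\{Cj-b_j/(d+1)\}$. Thus $\mathrm E_e\sqrt I\le C$ for large $N$.

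The average of $\sqrt Z$ over $\{\|s\|\le\beta/\sqrt N\}$ is at least $1/2$ except with probability at most $C\beta^2$. When it is, $I\ge c\beta^d$. Hence $\mathrm E_eI^{-\gamma}\le C$ for $\gamma=1/(2d)$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathrm E_e\Pi(S_j)\le\mathrm E_e(I_j/I)^{\gamma/2}\le C(\mathrm E_e\sqrt{I_j})^\gamma\le C\exp\{Cj-c\min(j^2,j\sqrt N)\}.
$$
Summing against $e^{b(j+1)}$ bounds $\mathrm E_eA_b$ for large $N$.

Let $\tilde I$ be the analogue of $I$ for the likelihood of $(x,y)$. The same argument gives $\mathrm E_e\tilde I^{-\gamma}\le C$. The risk of $\tilde p_{\rm R}$ equals $\mathrm E_e\log(I/\tilde I)$ and is therefore finite. ∎

The next lemma is a form of the classical pivotal property of $\pi_{\rm R}$ (Hora and Buehler, 1966). It needs only invariance and a proper posterior.

**Lemma A2.** *If $\Phi\ge0$ and $\Phi(\theta s,\theta x,\theta y)=\Phi(s,x,y)$ for all $\theta$, then*
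$$
\mathrm E_e\Phi(e,x,y)=\bar{\mathrm E}\int\Phi(s,x,y)\,\tilde\Pi(ds).
$$
*Consequently, when the integrals converge absolutely,*
$$
\mathcal L_N\varphi(e)=-N^2\,\bar{\mathrm E}\iint\varphi(s^{-1}t)\,\nu(ds)\,\nu(dt).
\tag{4}
$$

*Proof.* Define $\chi$ by $\pi_{\rm R}(\theta\,\cdot)=\chi(\theta)\pi_{\rm R}(\cdot)$. The density of $\Pi$ with respect to $\pi_{\rm R}$ satisfies $\pi(\theta s\mid\theta x)=\pi(s\mid x)/\chi(\theta)$. The function $\Phi_0(s,x)=\int\Phi(s,x,y)\tilde p(y\mid s)\,dy$ is invariant.

Since $p(x\mid e)\pi(s\mid x)=p(x\mid s)\pi(e\mid x)$, the right side of the first identity equals
$$
\int\mathrm E_s[\Phi_0(s,x)\pi(e\mid x)]\,\pi_{\rm R}(ds)
=\mathrm E_e\Big[\Phi_0(e,x)\int\pi(s^{-1}\mid x)\chi(s)^{-1}\pi_{\rm R}(ds)\Big].
$$
The inner integral is one, because inversion maps $\chi^{-1}\pi_{\rm R}$ to $\pi_{\rm R}$.

For (4), apply the identity to the positive and negative parts of $\int\varphi(s^{-1}t)\,\nu(dt)$. Then replace $\tilde\Pi(ds)$ by $\nu(ds)$, which is allowed because $\bar{\mathrm E}[\nu\mid x]=0$. ∎

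Let $\xi(s)\in\mathbb R^d$ be the exponential coordinates of $s$ in a small neighborhood of $e$, and let $\xi=0$ elsewhere. Put $v=N\int\xi\,d\nu$ and $\Gamma_N=\bar{\mathrm E}\,vv^\top$.

**Lemma A3.** *For all $b\ge0$ and $m\ge2$, $\bar{\mathrm E}[A_bK_b^m]=O(N^{-1})$. Moreover, $\Gamma_N\to\Gamma$.*

*Proof.* Put $\psi_s=\tilde p(\cdot\mid s)^{1/2}$, so that $d\tilde\Pi/d\Pi=\psi_s^2/q$. The Cauchy–Schwarz inequality gives
$$
K_b^2\le4\int W(s)^{2b}(\psi_s/\sqrt q-1)^2\,\Pi(ds).
$$
By convexity,
$$
\int(\psi_s-\sqrt q)^2dy\le\iint(\psi_s-\psi_t)^2dy\,\Pi(dt)\le CN^{-1}W(s)A_1 .
$$
Thus $\bar{\mathrm E}[K_b^2\mid x]\le CA_{2b+2}/N$. Since $|\nu|(G)\le2$, Hölder's inequality gives $K_b^m\le2^{m-2}K_{mb/2}^2$. The first assertion now follows from Lemma A1.

Let bars denote means under $\Pi$. Put $u_s=\sqrt N\{\xi(s)-\bar\xi\}$ and $d_s=\sqrt N(\psi_s-\bar\psi)$. Apply the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1 and Lemma 10.6) to the prior restricted to a compact neighborhood of $e$. Together with Lemma A1, it shows that $\int u_su_s^\top d\Pi\to g^{-1}$ in every $L^p$, $p<\infty$.

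By (A1), $\psi_s=\psi_e+\xi(s)^\top\dot\psi+o(\|s\|)$ in $L^2(dy)$. Here $4\int\dot\psi\dot\psi^\top dy=\tilde g$, and $\dot\psi$ vanishes where $\psi_e$ does. Lemma A1 therefore gives
$$
\mathrm E_e\iint(1+|u_s|^2)(d_s-u_s^\top\dot\psi)^2\,dy\,\Pi(ds)\to0 .
\tag{5}
$$
Let $\gamma=q^{-1}\int(\psi_s-\bar\psi)^2d\Pi\in[0,1]$, with $\gamma=0$ where $q=0$. Since $\mathrm E_e\iint(\psi_s-\psi_e)^2dy\,d\Pi\to0$, we have $\gamma\to0$ in probability under $\theta=e$.

Expanding $\psi_s^2$ about $\bar\psi$ yields
$$
\sqrt q\,v=2\sqrt{1-\gamma}\int u_sd_s\,d\Pi+q^{-1/2}\int u_sd_s(\psi_s-\bar\psi)\,d\Pi .
$$
The squared norm of the last term is at most $\gamma\int|u_s|^2d_s^2\,d\Pi$. By (5) and dominated convergence,
$$
\mathrm E_e\int|\sqrt q\,v-2g^{-1}\dot\psi|^2dy\to0 .
$$
This proves $\Gamma_N\to g^{-1}\tilde gg^{-1}$. ∎

### Proof of Theorem 1

Write $O^*(\alpha)$ for a quantity bounded by $C\alpha\,W(s)^bW(t)^bA_b$, where $b$ and $C$ may depend on $a$ but not on $\varphi$. Put $\eta=\|\varphi\|_a$. We use Taylor's formula when $s$ and $t$ are near $e$, the growth bound in $\|\varphi\|_a$ otherwise, and the inequality $\|s\|^j\le j!\,N^{-j/2}W(s)$.

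(i) We have
$$
\varphi(s^{-1}t)=\varphi(s^{-1})+\varphi(t)-\varphi(e)-\sum_{i,j}\xi^i(s)\xi^j(t)E_iE_j\varphi(e)+O^*(\eta N^{-3/2}).
$$
The first three terms do not contribute to (4), because $\nu(G)=0$. By Lemma A3,
$$
\mathcal L_N\varphi(e)=\sum_{i,j}\Gamma_N^{ij}E_iE_j\varphi(e)+O(\eta N^{-1/2}),
$$
and the estimate follows. A homomorphism satisfies $\varphi(s^{-1}t)=\varphi(t)-\varphi(s)$, so (4) vanishes for it, as does $\mathcal L\varphi$.

(ii) Let $\varphi=\varphi_\theta$ and $\ell=(E_i\varphi(e))_i$. Then
$$
\varphi(s^{-1}t)=\ell^\top\{\xi(t)-\xi(s)\}+O^*(\eta/N),\qquad e^{|\varphi(s^{-1}t)|}=O^*(1).
$$
Put $h_s(t)=\varphi(s^{-1}t)-\log\int e^{\varphi(s^{-1}u)}\Pi(du)$. Every integrable function $\phi$ satisfies
$$
0\le\log\int e^\phi d\Pi-\int\phi\,d\Pi\le\int\phi^2e^{|\phi|}d\Pi .
\tag{6}
$$
Hence $e^{|h_s(t)|}=O^*(1)$ and $h_s(t)=h^0(t)+O^*(\eta/N)$, where $h^0(t)=\ell^\top\{\xi(t)-\bar\xi\}=O^*(\eta N^{-1/2})$.

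The ratio of the predictive densities under $f\pi_{\rm R}$ and $\pi_{\rm R}$ is $\int f\,d\tilde\Pi/\int f\,d\Pi$. By invariance and Lemma A2,
$$
D_N(\theta,f)=\bar{\mathrm E}\int\log(1+\tau_s)\,\tilde\Pi(ds),\qquad \tau_s=\int(e^{h_s}-1)\,d\nu .
$$
We expand the logarithm in three parts.

For the linear part, we may replace $\tilde\Pi(ds)$ by $\nu(ds)$ as in (4). We have $e^{h_s}-1=h_s+(h^0)^2/2+O^*(\eta^2N^{-3/2})$, and $h^0$ does not depend on $s$. Lemma A3 gives
$$
\bar{\mathrm E}\int\tau_s\,\tilde\Pi(ds)=-N^{-2}\mathcal L_N\varphi(e)+O(\eta^2N^{-5/2}).
$$

For the quadratic part, we have
$$
|\tau_s-\ell^\top v/N|\le C\eta N^{-1}W(s)^bA_bK_b,\qquad |\ell^\top v/N|\le C\eta N^{-1/2}K_1 .
$$
Also $\int W^bd\tilde\Pi\le A_b+K_b$. Lemma A3 gives
$$
\bar{\mathrm E}\int\tau_s^2\,\tilde\Pi(ds)=N^{-2}\ell^\top\Gamma_N\ell+O(\eta^2N^{-5/2}).
$$

For the remainder, Jensen's inequality gives $-\log(1+\tau_s)\le\int|h_s|\,d\tilde\Pi$. Therefore
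$$
\big|\log(1+\tau_s)-\tau_s+\tfrac12\tau_s^2\big|\le C|\tau_s|^3\Big(1+\int|h_s|\,d\tilde\Pi\Big).
$$
By the same bounds, this contributes $O(\eta^3N^{-5/2})$.

Since $\eta\le a$, $\Gamma_N\to\Gamma$ and $\ell^\top\Gamma\ell=\sum_i\{X_i\log f(\theta)\}^2$, we obtain (2). ∎

### Geometric preliminaries

We use the following known facts about a connected Lie group $Q$.

- $Q$ is amenable if and only if its quotient by the radical is compact, and if and only if its regular representation has almost invariant vectors. Polynomial growth implies amenability (Paterson, 1988).
- $Q$ has polynomial growth if and only if every $\operatorname{ad}X$ has purely imaginary spectrum (Guivarc'h, 1973; Jenkins, 1973).
- If $Q$ has polynomial growth, its quotient by the maximal compact normal subgroup is a closed cocompact subgroup of $S\rtimes K$, where $S$ is a connected, simply connected nilpotent Lie group and $K$ is compact (Losert, 2020).

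We also use that a sum of squares of bracket generating vector fields, with lower order terms, is hypoelliptic (Hörmander, 1967). On a connected manifold, a nonnegative supersolution that vanishes at one point vanishes everywhere (Bony, 1969).

**Lemma A4.** *If $Q$ does not have at most quadratic growth, one of the following holds.*

*(a) $Q$ is not amenable.*

*(b) $Q$ does not have polynomial growth, and it acts transitively on some $\mathbb R^n$ by similarities, not all of which are isometries.*

*(c) $Q$ acts on $H=\mathbb R^n$ $(n\ge3)$ or on $H=\mathbb H$ by maps $P\mapsto\beta(\theta)\,O(\theta)P$, where $\beta(\theta)\in H$ and $O(\theta)$ rotates the $z$-coordinate. The induced action on the $z$-coordinate has no orbit contained in a hyperplane.*

*Proof.* Suppose first that $Q$ has polynomial growth. Then it acts properly and cocompactly on $S$, and the two groups have the same growth. If $S/[S,S]$ has dimension at least three, take it for $H$. Otherwise $S$ is nonabelian with two generators, and we take $H=S/[S,[S,S]]\cong\mathbb H$. The automorphism parts form a connected subgroup of a compact group, so they are rotations in suitable coordinates. Cocompactness excludes orbits in a hyperplane. Thus (c) holds.

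Now let $Q$ be amenable and not of polynomial growth. Let $\mathfrak q$ be its Lie algebra and $\mathfrak r$ the radical. The ideal $\mathfrak n=[\mathfrak q,\mathfrak r]$ is nilpotent, and $\mathfrak q/\mathfrak n=\mathfrak s\oplus\mathfrak z$ with $\mathfrak s$ compact semisimple and $\mathfrak z$ central. The factors of the lower central series of $\mathfrak n$ are quotients of tensor powers of $\mathfrak n/[\mathfrak n,\mathfrak n]$. By the spectral criterion, some $Z\in\mathfrak z$ therefore has an eigenvalue with real part $\alpha\ne0$ on $\mathfrak n/[\mathfrak n,\mathfrak n]$.

The generalized eigenspaces with real part $\alpha$ form a direct summand of this module. Let $F=\mathfrak n/\mathfrak i$ be an irreducible quotient of that summand, and lift $Z$ to $\mathfrak q/\mathfrak i$. The adjoint action of $Q$ preserves the affine space $Z+F$. For $u\in\mathfrak n$, the element $\exp u$ acts on it as translation by $[u,Z]$. Since $\operatorname{ad}Z$ is invertible on $F$, the action is transitive.

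By Schur's lemma, $\mathfrak z$ acts on $F$ by real or complex scalars. These commute with the compact group generated by $\mathfrak s$. The linear parts are thus similarities for a suitable inner product, and $\exp Z$ has ratio $e^\alpha\ne1$. Thus (b) holds. ∎

Let $\nabla U$ and $\nabla^2U$ be the gradient and the symmetrized Hessian of the function $U$ in (3), taken along the left invariant fields of $H$ in the $z$-directions. These fields have weight one, and $\partial_\zeta$ has weight two. On $\mathbb R^n$, all terms in $\zeta$ are omitted. For $P\in H$ and $h=(z,\zeta)$, put
$$
T_P(h)=\nabla U(P)^\top z+\partial_\zeta U(P)\,\zeta+\tfrac12z^\top\nabla^2U(P)z .
$$

**Lemma A5.** *With $r=r(P)$, the following hold uniformly in $P$ and $R\ge1$.*

*(i) $\operatorname{tr}\nabla^2U(P)\ge2r^{-2}$, and left invariant derivatives of $U$ of weight $j\ge1$ are $O(r^{-j})$.*

*(ii) $|U(Ph)-U(P)|\le C\min(1,|h|/r)\log(2+|h|)$.*

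*(iii) $U(Ph)-U(P)-T_P(h)$ is $O(|h|^3r^{-3})$ for $|h|\le cr$. It is $O(r^{-3})$ in $C^3$ on each bounded set of $h$.*

*Proof.* On $\mathbb R^n$, $\operatorname{tr}\nabla^2U=2nr^{-2}-4|z|^2r^{-4}\ge2r^{-2}$.

On $\mathbb H$, put $u=R^2+|z|^2$, $\tau=4\zeta$ and $u+i\tau=r^2e^{i\vartheta}$. On functions of $(u,\tau)$ we have $\operatorname{tr}\nabla^2=4|z|^2(\partial_u^2+\partial_\tau^2)+4\partial_u$. Since $U=\log r^2+\frac12\cos\vartheta$ and $|z|^2/r^2\le\cos\vartheta\le1$,
$$
\operatorname{tr}\nabla^2U=\frac4{r^2}\Big(\cos\vartheta+\frac12\sin^2\vartheta-\frac{|z|^2}{2r^2}\cos\vartheta\Big)\ge\frac2{r^2}.
$$

Under $(R,z,\zeta)\mapsto(\lambda R,\lambda z,\lambda^2\zeta)$, the functions $r$ and $U-\log r^2$ are homogeneous of degrees one and zero. They are smooth away from the origin. This gives the derivative bounds.

Also, $r(P)$ is comparable to $R+|P|$. Hence $r(Ph)/r(P)$ and its reciprocal are bounded for $|h|\le cr$, and are at most $C(1+|h|)$ in general. Assertions (ii) and (iii) follow from these bounds and the mean value and Taylor inequalities on stratified groups (Folland and Stein, 1982, Chapter 1). ∎

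### Proof of Theorem 2

Write $\rho_{N,\theta}(t)=\rho_N(\theta t)-\rho_N(\theta)$. It suffices to find $a$, smooth functions $\rho_N$, and a bounded continuous $w>0$ such that, for all $\theta$ and all large $N$,
$$
\mathcal L_N\rho_N(\theta)\ge c\,w(\theta),\qquad \|\rho_{N,\theta}\|_a^2\le Cw(\theta),\qquad |\rho_{N,\theta}(t)|\le C(1+\|t\|).
\tag{7}
$$
Indeed, for small $\varepsilon$, (2) then gives $N^2D_N(\theta,e^{-\varepsilon\rho_N})\ge(c\varepsilon-C\varepsilon^2)w(\theta)$, and the coefficient is positive.

We treat the three cases of Lemma A4. Functions on $Q$ and actions of $Q$ are pulled back to $G$. The images of the $X_i$ generate the Lie algebra of $Q$. In cases (a) and (b), $G$ does not have polynomial growth, so $\|t\|=\operatorname{dist}(e,t)$.

**Case (a).** Work in $L^2$ of the right Haar measure of $Q$. Right translation by $\exp(\tau X_i)$ changes a function $u$ by at most $|\tau|\,\|X_iu\|_2$. By Chow's theorem, every element of a compact set is a product of such exponentials with bounded total time. Since there are no almost invariant vectors, $-\mathcal L\ge2\lambda$ for some $\lambda>0$.

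Choose $0\le u\in C_c^\infty(Q)$ with $u\ne0$, and let $h=(-\mathcal L-\lambda)^{-1}u$. The resolvent preserves positivity, so $h$ is smooth and strictly positive. The function $\rho=-\log h$ satisfies $\mathcal L\rho\ge-\mathcal Lh/h\ge\lambda$.

For $\theta$ outside a compact set, $h(\theta\,\cdot)$ solves $(\mathcal L+\lambda)h=0$ on a fixed neighborhood of $e$. The local Harnack inequality bounds each derivative of a positive solution at $e$ by a constant times its value at $e$ (Bony, 1969; Varopoulos, Saloff-Coste and Coulhon, 1992, Chapter III). Hence every left invariant derivative of $\rho$ of positive order is bounded. By Theorem 1(i), (7) holds with $\rho_N=\rho$ and $w=1$.

**Case (b).** Let $\lambda(\theta)$ be the similarity ratio, and put $P(\theta)=\theta^{-1}\cdot0\in\mathbb R^n$. Then $P(\theta t)=t^{-1}\cdot P(\theta)$. Consequently $\mathcal L(\Psi\circ P)=(\mathcal A\Psi)\circ P$, where $\mathcal A=\sum_iY_i^2$ and the affine vector fields $Y_i$ are bracket generating on $\mathbb R^n$.

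Let $\Psi_0(P)=\log|P|+|P|^{-1/2}$. Since $|t^{-1}\cdot P|=|P-t\cdot0|/\lambda(t)$, as $|P|\to\infty$ we have
$$
\log\lambda(t)+\Psi_0(t^{-1}\cdot P)-\Psi_0(P)=|P|^{-1/2}\{\lambda(t)^{1/2}-1\}+O(|P|^{-1})\quad\text{in }C^3(B).
\tag{8}
$$
The function $\log\lambda$ is a nonzero homomorphism. Thus $\mathcal L\log\lambda=0$ and $\mathcal L\lambda^{1/2}(e)=\frac14\sum_i(X_i\log\lambda)^2>0$. It follows that $\mathcal A\Psi_0\ge c|P|^{-1/2}$ on $\{|P|\ge R\}$ for some $R\ge1$.

There is a smooth $\Psi_1$ with $\mathcal A\Psi_1>0$ on $\{|P|\le4R\}$. Otherwise the Hahn–Banach theorem gives a nonzero positive measure $m$ on this ball with $\mathcal A^*m=0$ on $\mathbb R^n$. By hypoellipticity, $m$ has a smooth density. This density vanishes outside the ball, hence everywhere, which is a contradiction.

Multiply $\Psi_1$ by a small positive constant and add a constant, so that $\Psi_1>\Psi_0$ on $\{|P|=R\}$ and $\Psi_1<\Psi_0$ on $\{|P|=3R\}$. Let $\kappa$ be a smooth convex function equal to $\max(0,\cdot)$ outside a small interval about zero. On the annulus between these spheres put $\Psi=\Psi_1+\kappa(\Psi_0-\Psi_1)$. Then
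$$
\mathcal A\Psi\ge\kappa'\mathcal A\Psi_0+(1-\kappa')\mathcal A\Psi_1>0 .
$$
The function $\Psi$ extends smoothly by $\Psi_1$ inside the annulus and by $\Psi_0$ outside it.

Put $\rho=\log\lambda+\Psi\circ P$ and $w=(1+|P|)^{-1/2}$. Then $\mathcal L\rho\ge cw$. By (8), the increment $\rho_\theta(t)=\rho(\theta t)-\rho(\theta)$ has $C^3(B)$ norm at most $Cw(\theta)$. Since $\log w$ is Lipschitz on $G$, integration along a geodesic gives
$$
|\rho_\theta(t)|\le C\|t\|\min\{1,\,w(\theta)e^{C\|t\|}\}.
$$
Hence $\|\rho_\theta\|_a\le Cw(\theta)$ for large $a$. Theorem 1(i) gives (7) with $\rho_N=\rho$.

**Case (c).** Here the increments of $U$ are of order $r^{-1}$, while the gain is of order $r^{-2}$. We must therefore cancel the first order term exactly for each $N$.

*Step 1: the base point.* Let $J_i$ be the derivative of $O$ at $e$ along $X_i$. Split the $z$-space into the subspace fixed by $O(G)$ and its orthogonal complement $F$. For a point $o$ of the $z$-space, consider the function $t\mapsto t\cdot o-o$ under the induced action. Its fixed component is a homomorphism, so it is annihilated by $\mathcal L_N$ and $\mathcal L$.

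On $F$, the value of $\mathcal L_N(t\mapsto t\cdot o)$ at $e$ is an affine function of $o$. Its coefficients converge by Theorem 1(i). Its linear part tends to $\sum_iJ_i^2$, which is negative definite on $F$ because the $J_i$ are skew-symmetric and generate the Lie algebra of $O(G)$. For large $N$ this affine function thus has a zero $o_N\in F$, and $o_N\to o_\infty$.

Regard $o_N$ as a point of $H$ with $\zeta=0$, and define
$$
m_N(t)=o_N^{-1}(t\cdot o_N)=(z_N(t),\zeta_N(t)),\qquad N\le\infty .
$$
Then
$$
m_N(st)=m_N(s)\,O(s)m_N(t),\qquad \mathcal L_Nz_N(e)=0 .
\tag{9}
$$
Also $|m_N(t)|\le C\{1+\operatorname{dist}(e,t)\}$, and $m_N\to m_\infty$ in $\|\cdot\|_a$ for $a\ge4$. The first identity in (9) gives $X^2\zeta_\infty(e)=\frac12Xz_\infty(e)\wedge Xz_\infty(e)=0$ for every $X$. Hence $\mathcal L_N\zeta_N(e)\to0$.

*Step 2: the quadratic term.* Let $\Sigma_0=\sum_iX_iz_\infty(e)\,X_iz_\infty(e)^\top$, and let $\bar\Sigma$ be the average of $O\Sigma_0O^\top$ over the closure of $O(G)$. Suppose that $\ell^\top\bar\Sigma\ell=0$. Then $X_i(\ell^\top z_\infty)(\theta)=\ell^\top O(\theta)X_iz_\infty(e)=0$ for all $i$ and $\theta$, so $\ell^\top z_\infty$ is constant. Since no orbit lies in a hyperplane, $\ell=0$. Thus $\bar\Sigma$ is positive definite.

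The automorphism $(z,\zeta)\mapsto(\bar\Sigma^{-1/2}z,(\det\bar\Sigma)^{-1/2}\zeta)$ commutes with $O(G)$. We may therefore assume $\bar\Sigma=I$.

On symmetric matrices, the map $M\mapsto\sum_i[J_i,[J_i,M]]$ is self-adjoint. Its kernel consists of the $O(G)$-invariant matrices, and $I-\Sigma_0$ is orthogonal to this kernel. Choose $M$ with image $2(I-\Sigma_0)$, and put
$$
Q_N(t)=z_N(t)z_N(t)^\top+O(t)MO(t)^\top-M .
$$
Then $\mathcal L_NQ_N(e)\to2\Sigma_0+2(I-\Sigma_0)=2I$.

*Step 3: the prior.* With $P=\theta\cdot o_N$, $O=O(\theta)$ and $r=r(P)$, define
$$
\rho_N(\theta)=U(P)+\tfrac12\operatorname{tr}\{\nabla^2U(P)\,OMO^\top\}.
$$
Since $(\theta t)\cdot o_N=P\,(Om_N(t))$, Lemma A5 gives
$$
\rho_{N,\theta}(t)=\nabla U(P)^\top Oz_N(t)+\partial_\zeta U(P)\,\zeta_N(t)
+\tfrac12\operatorname{tr}\{\nabla^2U(P)\,OQ_N(t)O^\top\}+\mathcal E(t).
\tag{10}
$$
The term $\mathcal E$ collects the Taylor remainder and the increment of $\nabla^2U$. It is $O(r^{-3})$ in $C^3(B)$. Treating the cases $|m_N(t)|\le cr$ and $|m_N(t)|>cr$ separately, we also get $|\mathcal E(t)|\le Cr^{-3}(1+|m_N(t)|)^4$. So $\|\mathcal E\|_a\le Cr^{-3}$, uniformly in $R\ge1$.

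Apply $\mathcal L_N$ to (10) at $e$. The first term vanishes by (9). Steps 1 and 2 and Lemma A5(i) give, uniformly in $\theta$,
$$
\mathcal L_N\rho_N(\theta)\ge\{2-o(1)-C/R\}\,r^{-2}.
$$
Fix $R$ so large that this is at least $r^{-2}$ for large $N$.

By (10), $\|\rho_{N,\theta}\|_a\le C/r$. The last condition in (7) follows from Lemma A5(ii) and the boundedness of $\nabla^2U$. Finally, $r(\theta\cdot o_N)$ is uniformly comparable to $r(\theta\cdot o_\infty)$. Thus (7) holds with $w(\theta)=r(\theta\cdot o_\infty)^{-2}$. ∎

### Proof of Theorem 3

The following version of the Blyth–Eaton argument does not require invariance.

**Lemma A6.** *Let the parameter space be a Riemannian manifold, and write $|\theta|$ for the distance from a fixed point. Let both models be continuous in total variation. Suppose that $\pi$ has full support, that $\pi\{|\theta|\le r\}\le C(1+r)^2$, and that its posterior $\Pi^\pi$ is proper. If $\tilde p_\pi$ has bounded risk and*
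$$
M:=\sup_\theta\mathrm E_\theta\int\operatorname{dist}(\theta,s)^2\,\Pi^\pi(ds)<\infty,
$$
*then $\tilde p_\pi$ is admissible.*

*Proof.* For $0<\varepsilon<1$, put $\delta=\exp(-\varepsilon^{-2})$, $k(r)=\varepsilon\log(1+r)+\delta r$ and $h(\theta)=e^{-k(|\theta|)}$. The measure $h\pi$ is finite, and $h\to1$ as $\varepsilon\to0$.

Let $h_x$ and $h_{xy}$ be the posterior means of $h$ under $\pi$, given $x$ and given $(x,y)$. The excess Bayes risk of $\tilde p_\pi$ under $h\pi$ is
$$
J=\int h(\theta)\,\mathrm E_\theta\log(h_{xy}/h_x)\,\pi(d\theta).
$$
Apply Jensen's inequality to $h_{xy}\log h_{xy}$ and to $-\log h_x$. This gives
$$
J\le\iint h(\theta)\{\log h(\theta)-\log h(s)\}\,S(d\theta,ds),
$$
where $S(d\theta,ds)=\pi(d\theta)\,\mathrm E_\theta\Pi^\pi(ds)$ is a symmetric measure. Symmetrizing and using the concavity of $k$, we obtain
$$
J\le\iint_{|\theta|<|s|}h(\theta)\{k(|s|)-k(|\theta|)\}^2dS
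\le M\int h\,k'(|\theta|)^2d\pi\le C(\varepsilon+\delta^\varepsilon)\to0 .
$$

Suppose that $q'$ dominates $\tilde p_\pi$, and let $q''=(q'+\tilde p_\pi)/2$. The improvement of $q''$ over $\tilde p_\pi$ is at least $\mathrm E_\theta\log\{q''/(q'\tilde p_\pi)^{1/2}\}$. The integrand is nonnegative, and it is positive with positive probability at some $\theta_0$. By continuity in total variation, the improvement is bounded away from zero near $\theta_0$. This contradicts $J\to0$. ∎

**Part (a).** By invariance and the bound on $\log f$, we have $M\le C\,\mathrm E_e[A_{a+2}A_a]$ and
$$
-D_N(\theta,f)\le2a+\mathrm E_e\log A_a+a\,\mathrm E_e\int\|t\|\,d\tilde\Pi .
$$
By Lemma A2,
$$
\mathrm E_e\int\|t\|\,d\tilde\Pi=\bar{\mathrm E}\iint\|s^{-1}t\|\,d\tilde\Pi\,d\tilde\Pi\le2\,\mathrm E_e\int\|t\|\,d\Pi .
$$
These bounds are finite for large $N$ by Lemma A1, so Lemma A6 applies.

**Part (b).** Let $f$ be $\pi_{\rm R}$-integrable and satisfy the hypotheses of Theorem 1(ii) for all $\theta$. Bayes optimality under $f\pi_{\rm R}$, Theorem 1, and integration by parts give
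$$
\limsup_NN^2\int f\,D_N(\theta,q_N)\,d\pi_{\rm R}\le\lim_NN^2\int f\,D_N(\theta,f)\,d\pi_{\rm R}
=\frac12\sum_i\int\frac{(X_if)^2}{f}\,d\pi_{\rm R}.
\tag{11}
$$
One such function is $f_0=e^{-bn}$, where $b$ is large and $n$ is a right convolution of $\|\cdot\|$ with a smooth, compactly supported probability density. So is $u^2+\delta f_0$, for any $u\in C_c^\infty(G)$ and $\delta>0$. The right side of (11) is subadditive in $f$. Letting $\delta\to0$, we get
$$
\limsup_NN^2\int u^2D_N(\theta,q_N)\,d\pi_{\rm R}\le2\sum_i\|X_iu\|_2^2 .
$$

The closure $\bar L$ has at most quadratic growth and is unimodular. Logarithmic cutoffs therefore give functions $0\le\chi\in C_c^\infty(\bar L)$, equal to one on the unit ball, with $\sum_i\int_{\bar L}(X_i\chi)^2dl$ arbitrarily small. Fix $0\le u_1\in C_c^\infty(G)$ equal to one on a neighborhood of $F$, and put
$$
u(\theta)=\int_{\bar L}u_1(\theta l^{-1})\chi(l)\,dl .
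$$
Then $u\ge c$ on $F$, with $c>0$ independent of $\chi$, and $X_iu(\theta)=\int_{\bar L}u_1(\theta l^{-1})X_i\chi(l)\,dl$.

Since $\bar L$ is closed, $\sup_\theta\int_{\bar L}u_1(\theta l^{-1})\,dl<\infty$. The Cauchy–Schwarz inequality and the right invariance of $\pi_{\rm R}$ give $\|X_iu\|_2^2\le C\int_{\bar L}(X_i\chi)^2dl$. This can be made arbitrarily small, which proves (b). ∎

### Proof of Theorem 4

Here $N$ is fixed, and we may assume $\delta\le1$. Put $u=\int z\,d\nu$. This statistic is invariant, so $\Sigma=\bar{\mathrm E}\,uu^\top$ by Lemma A2.

Suppose that $\ell^\top u=0$ almost surely for some $\ell\neq0$. Given $x$, draw $\theta$ from $\Pi$ and then $y$ from $\tilde p(\cdot\mid\theta)$. The conditional mean of $\ell^\top z$ given $y$ is constant, so $\ell^\top z$ and $\ell^\top y$ have covariance zero. But this covariance equals the posterior variance of $\ell^\top z$, which is positive. Hence $\Sigma$ is nonsingular. After an automorphism of $\mathbb H$ we may assume $\Sigma=I$.

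Formula (4) and the group law give
$$
\mathcal L_Nz(e)=0,\qquad \mathcal L_N\zeta(e)=\tfrac12N^2\,\bar{\mathrm E}[u\wedge u]=0,\qquad \mathcal L_N(zz^\top)(e)=2N^2I .
$$
Let $r=r(\theta)$. Applying Lemma A5 separately for $|t|\le cr$ and $|t|>cr$, we have
$$
|U(\theta t)-U(\theta)-T_\theta(t)|\le Cr^{-2-\delta/2}(1+|t|)^{2+\delta}.
$$
This bound is integrable in (4), because $|\nu|(G)\le2$ and $\bar{\mathrm E}|\nu|\le2\,\mathrm E_e\Pi$. Hence, for large $R$,
$$
N^{-2}\mathcal L_NU(\theta)\ge2r^{-2}-Cr^{-2-\delta/2}\ge r^{-2}.
$$

Let $\varphi(t)=-\varepsilon\{U(\theta t)-U(\theta)\}$. Jensen's inequality for $\tilde\Pi$, inequality (6), and Lemma A5(ii) give, for small $\varepsilon$,
$$
D_N(\theta,f)\ge\varepsilon N^{-2}\mathcal L_NU(\theta)-\mathrm E_e\int\varphi^2e^{|\varphi|}d\Pi\ge(\varepsilon-C\varepsilon^2)\,r^{-2}>0 .
$$
This completes the proof. ∎

## References

Alexopoulos, G. (1992). An application of homogenization theory to harmonic analysis: Harnack inequalities and Riesz transforms on Lie groups of polynomial growth. *Canad. J. Math.* 44, 691–727.

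Berger, J. O. (1976a). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. *Ann. Statist.* 4, 302–333.

Berger, J. O. (1976b). Inadmissibility results for the best invariant estimator of two coordinates of a location vector. *Ann. Statist.* 4, 1065–1076.

Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. *Biometrika* 101, 733–740.

Bony, J.-M. (1969). Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* 19, 277–304.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

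Brown, L. D. (1979). A heuristic method for determining admissibility of estimators—with applications. *Ann. Statist.* 7, 960–994.

Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.

Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *J. Roy. Statist. Soc. B* 49, 1–39.

Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* 20, 1147–1179.

Folland, G. B. and Stein, E. M. (1982). *Hardy Spaces on Homogeneous Groups.* Princeton University Press.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

Guivarc'h, Y. (1973). Croissance polynomiale et périodes des fonctions harmoniques. *Bull. Soc. Math. France* 101, 333–379.

Hora, R. B. and Buehler, R. J. (1966). Fiducial theory and invariant estimation. *Ann. Math. Statist.* 37, 643–656.

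Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119, 147–171.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jenkins, J. W. (1973). Growth of connected locally compact groups. *J. Funct. Anal.* 12, 113–127.

Jerison, D. and Lee, J. M. (1988). Extremals for the Sobolev inequality on the Heisenberg group and the CR Yamabe problem. *J. Amer. Math. Soc.* 1, 1–13.

Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. *Ann. Inst. Statist. Math.* 61, 531–542.

Kobayashi, K. and Komaki, F. (2008). Bayesian shrinkage prediction for the regression problem. *J. Multivariate Anal.* 99, 1888–1905.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* 88, 859–864.

Komaki, F. (2006). Shrinkage priors for Bayesian prediction. *Ann. Statist.* 34, 808–819.

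Komaki, F. (2015). Asymptotic properties of Bayesian predictive densities when the distributions of data and target variables are different. *Bayesian Anal.* 10, 31–51.

Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

Losert, V. (2020). On the structure of groups with polynomial growth III. *J. Algebra* 554, 1–40.

Paterson, A. L. T. (1988). *Amenability.* American Mathematical Society.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 197–206.

Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback–Leibler regret in infinitely divisible location models. arXiv:2605.27253.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Varopoulos, N. Th., Saloff-Coste, L. and Coulhon, T. (1992). *Analysis and Geometry on Groups.* Cambridge University Press.
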